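# Online Max-Cut in Almost Linear Time at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for online max-cut on $n$ vertices whose expected regret after $T$ rounds is $\sqrt{nT}\cdot T^{o(1)}$ and whose total running time is $T^{1+o(1)}$. The bounds hold for every sequence of edges and labels that is fixed in advance, and for every $T\ge n$ both are optimal up to the factor $T^{o(1)}$. In particular, the cost of a round grows polynomially neither with the number of vertices nor with the accuracy. The regret bound also holds against the Goemans–Williamson relaxation.

## 1 Introduction

Many prediction tasks concern pairs of objects, and the pairs arrive one at a time in an order that the learner does not control. Online max-cut is a basic model of this kind. In each of $T$ rounds the learner is shown two of $n$ vertices, predicts whether they belong to the same side, and then sees a label. Its regret is the number of its mistakes minus that of the best bipartition in hindsight.

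Finding that bipartition is NP-hard. Nevertheless, Hazan, Kale and Shalev-Shwartz (2012) obtained regret $O(\sqrt{nT\log n})$ by learning over a semidefinite relaxation, and proved a lower bound of $\Omega(\sqrt{nT})$. Christiano (2014) removed the logarithm. These methods are expensive. A round reveals a single label, yet the first method spends $\tilde O(n^3)$ time on it and the second solves a semidefinite program.

The usual remedy is to replace the matrix by a sketch that keeps $k$ numbers per vertex. Such a sketch perturbs each prediction by about $1/\sqrt k$, while the optimal regret per round is $\sqrt{n/T}$. One would therefore need $k\approx T/n$, and a total time of $T^2/n$ just to read the sketches. This is almost linear only when $T$ is close to $n$.

We show that almost optimal regret and almost linear time are compatible at every horizon. In the range $n\le T\le n^2$, we know of no published algorithm with comparable regret and subpolynomial time per round. Table 1 compares the bounds.

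| Method | Regret | Time per round |
|---|---|---|
| Exponential weights over all cuts | $O(\sqrt{nT})$ | $O(2^n)$ |
| Hazan, Kale and Shalev-Shwartz (2012) | $O(\sqrt{nT\log n})$ | $\tilde O(n^3)$ |
| Christiano (2014) | $O(\sqrt{nT})$ | $\mathrm{poly}(n)$ |
| **This work**, any fixed $\delta>0$ | $\tilde O(\sqrt{nT})$ | $O(T^\delta)$ |
| **This work** | $\sqrt{nT}\cdot T^{o(1)}$ | $T^{o(1)}$ |

*Table 1: Bounds for online max-cut. Our times are amortized and our adversary is oblivious. The earlier bounds also hold against adaptive adversaries.*

### Our Contributions

**Almost optimal regret in almost linear time.** For every integer $L\ge2$, we obtain regret $O(\log T)^L\sqrt{nT}$ in total time $\tilde O(T^{1+1/L})$.

**Techniques.** We never approximate the relaxation to high accuracy. The regret of any given sequence of predictions is a quadratic form in the comparator. Every point of the cube defines a random way of flipping those predictions, and its expected improvement is exactly the value of that form. A learner that earns only a $1/\mathrm{polylog}(T)$ fraction of the optimum therefore removes this fraction of the regret. A chain of such learners converges geometrically.

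The weak learner uses a tree of time windows and recomputes only at their boundaries. Gaussian samples amplify the profitable directions, and diagonal corrections keep all subproblems concave. The main technical step, Lemma 3, finds these corrections from polylogarithmically many samples and charges their size to the learner's gain.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. A scalar in a matrix expression stands for that multiple of the identity. For a diagonal matrix $\Gamma$ we write $\Gamma_i$ for its $i$-th entry, and for any other matrix $Y$ we write $Y_i$ for its $i$-th row. The map $\operatorname{clip}$ truncates each coordinate to $[-1,1]$.

We put $\lambda=\ln T$, and $\tilde O$ hides powers of $\lambda$. Time is counted in real arithmetic operations, including exponentials and random draws.

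### 2.2 Online Max-Cut

The adversary fixes pairs $i_t\ne j_t$ in $[n]$ and labels $y_t\in[-1,1]$ in advance. In round $t$ the learner sees $(i_t,j_t)$, predicts $\sigma_t\in\{\pm1\}$, and then sees $y_t$. Let $\mathcal W_n$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal (Goemans and Williamson, 1995). We bound
$$
\mathcal R_T=\max_{W\in\mathcal W_n}\sum_{t=1}^T y_tW_{i_tj_t}-\mathbb E\sum_{t=1}^T y_t\sigma_t .
$$
The set $\mathcal W_n$ contains $ww^\top$ for every $w\in\{\pm1\}^n$. For binary labels, the expected regret in mistakes against the best cut is thus at most $\mathcal R_T/2$. Regret against cuts under any other bounded losses $\ell_t$ is covered by taking $y_t$ proportional to $\ell_t(-1)-\ell_t(1)$.

Let $d=\lceil T/n\rceil$. Whenever a vertex has appeared $d$ times, we replace it by a fresh copy. This uses at most $n+2T/d\le 3n$ vertices, and every $W\in\mathcal W_n$ extends to the copies by repeating rows and columns. From now on there are $N=3n$ vertices, each appearing in at most $d$ rounds.

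### 2.3 Quadratic Subproblems

An *edge form* for round $t$ is a matrix
$$
Q_t=z_tv_tv_t^\top,\qquad v_t=\tfrac12(e_{i_t}\pm e_{j_t}),\qquad |z_t|\le1 .
$$
It satisfies $Q_t\preceq\frac12$, and $|v_t^\top x|\le1$ for $x\in[-1,1]^N$. For a set $I$ of rounds, let $U_I$ be the set of vertices that appear in it. All our numerical work is done by the following solver.

**Lemma 1 (Proof in Appendix A).** *Let $S=\sum_{t\in I}Q_t-\Gamma$ act on $\mathbb R^{U_I}$, where $\Gamma\succeq0$ is diagonal. Suppose that $S\preceq C/2$, that $C\ge\sqrt d$, and that $C$ and $\operatorname{tr}\Gamma$ are at most $T^2$. Let $Y^*\in\mathbb R^{U_I\times k}$ minimize*
$$
\tfrac12\langle Y,(C-S)Y\rangle-\langle B,Y\rangle+\sum_i\psi(Y_i),
$$
*where $\psi$ is zero, the convex indicator of a cube, or $\alpha e^{\beta\|\cdot\|^2}$ with $\alpha,\beta>0$. For any constant $a$, one can find $Y$ with $\mathbb E\|Y-Y^*\|^2\le T^{-a}(1+\|Y^*\|^2)$ in time $\tilde O(k(|I|+\operatorname{tr}\Gamma))$.*

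We also use two standard inequalities. For $A,B\succeq0$ and $p\ge1$, Lieb and Thirring (1976) proved
$$
\operatorname{tr}(A^{1/2}BA^{1/2})^p\le\operatorname{tr}(A^pB^p). \tag{1}
$$
For $0<\epsilon<1$, a chi-square variable with $k$ degrees of freedom satisfies
$$
\Pr\big[\,|\chi_k^2/k-1|>\epsilon\,\big]\le2e^{-k\epsilon^2/8}. \tag{2}
$$

## 3 Algorithms and Main Results

Fix $L\ge2$, and let $p$ be the least odd integer with $2^p\ge9T^3$. Set
$$
K=\lceil T^{1/L}\rceil,\qquad C_\ell=(2p)^\ell\sqrt d,\qquad c=\frac1{20000\lambda^2},\qquad M=\Big\lceil\frac Lc\ln(2T)\Big\rceil .
$$
We assume that $T\ge n$, that $(2p)^L\le T$, and that $T$ exceeds an absolute constant. Otherwise the constant prediction, whose regret is at most $2T$, already satisfies Theorem 1. Our assumptions give $L\le\lambda$ and $1\le C_\ell\le T^2$.

A *weak learner* plays $x_t\in[-1,1]^N$, receives an edge form $Q_t$, and gains $x_t^\top Q_tx_t$. Algorithm 1 passes a prediction through $M$ independent weak learners, each of which may flip it.

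> **Algorithm 1: Online Max-Cut by Repeated Flipping**
>
> In round $t$:
> 1. Receive $(i_t,j_t)$ and set $\sigma_t^0=1$.
> 2. For $m=1,\dots,M$, let $x_t^m$ be the point of weak learner $m$, and let $v_t^m=\frac12(e_{i_t}-\sigma_t^{m-1}e_{j_t})$. Set $\sigma_t^m=-\sigma_t^{m-1}$ with probability $\langle v_t^m,x_t^m\rangle^2$, and $\sigma_t^m=\sigma_t^{m-1}$ otherwise.
> 3. Predict $\sigma_t^M$ and receive $y_t$.
> 4. Give weak learner $m$ the form $Q_t^m=-y_t\sigma_t^{m-1}v_t^m(v_t^m)^\top$.

We now describe the weak learner. For $0\le\ell\le L$, cut $[T]$ into consecutive *windows of level $\ell$*, each of length $K^\ell$ except possibly the last. A window of level $\ell\ge1$ has at most $K$ *children* of level $\ell-1$.

Each window of level $\ell\ge1$ keeps a matrix $S$. It is the sum of the forms in its finished children, minus a nonnegative diagonal matrix that we call the *damping*. With $S$ we associate a resolvent, a potential and a random *seed*:
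$$
G=\Big(1-\frac S{C_\ell}\Big)^{-1},\qquad \Phi(S)=\frac{\operatorname{tr}G^p}{NT},\qquad x=\frac{G^{(p+1)/2}g}{\sqrt{2C_{\ell-1}NT}}, \tag{3}
$$
where $g$ is a standard Gaussian vector.

> **Algorithm 2: The Weak Learner**
>
> *Bookkeeping.* Put $D_{\{t\}}=Q_t$. For every window $I$ of level $\ell\ge1$, treating lower levels first:
> 1. When $I$ begins, set $S\gets0$.
> 2. When a child $J$ ends, compute $\Lambda_J$ by Algorithm 3 with $D=D_J$, $C=C_{\ell-1}$, and the seed of $S$ restricted to $U_J$. Then set $S\gets S+D_J-\Lambda_J$.
> 3. When $I$ ends, set $D_I\gets S$.
>
> *Play.* Draw $\ell^*$ uniformly from $\{1,\dots,L\}$. When a child $J$ of a window of level $\ell^*$ begins, draw a fresh seed $x$ from that window's current $S$ and run $\mathrm{Track}(J,\operatorname{clip}x)$.
>
> $\mathrm{Track}(I,x)$. If $I=\{t\}$ has level $0$, play $x_t=x$. If $I$ has level $\ell\ge1$, then at the start of each child $J$ take the current matrix $S$ of $I$ and run $\mathrm{Track}(J,x')$, where
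> $$x'=\arg\max_{u\in[-1,1]^N}\big\{u^\top Su-C_\ell\|u-x\|^2\big\}.$$

The bookkeeping never looks at the points played. It chooses the damping by solving penalized problems on a few samples, doubling a price $\theta$ each time. Let $\nu=T^{-4}$, and let $k=\lceil c_1\lambda^4\rceil$ for a large absolute constant $c_1$.

> **Algorithm 3: Damping**
>
> Input: a matrix $D$ on $\mathbb R^U$, a number $C$, and a sampler for $x\in\mathbb R^U$.
>
> Set $\Lambda\gets0$ and $\theta\gets\theta_0=1/(200\lambda^2)$. While $\theta<12T$:
> 1. Draw fresh samples $x^1,\dots,x^k$.
> 2. Writing $\tau_i=\frac1k\sum_a(u_i^a)^2$, maximize over $u^1,\dots,u^k\in\mathbb R^U$
> $$\frac1k\sum_{a=1}^k\Big[(u^a)^\top(D-\Lambda)u^a-C\|u^a-x^a\|^2\Big]-\sum_i\theta\nu e^{\tau_i/\theta}.$$
> 3. Let $\tilde\tau_i$ be within $\theta$ of the value of $\tau_i$ at the maximizer. Add $\nu e^{\tilde\tau_i/\theta+2}$ to $\Lambda_i$ for every $i\in U$, and double $\theta$.
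>
> Return $\Lambda$.

**Theorem 1 (Proof in Section 4).** *There is an absolute constant $c_0$ such that, for all $n,T,L\ge2$ and every sequence fixed in advance, Algorithm 1 satisfies*
$$
\mathcal R_T\le(c_0\ln T)^L\sqrt{nT}
$$
*and runs in total time $O(T^{1+1/L}\ln^{c_0}T)$.*

A constant $L$ gives the fourth row of Table 1. With $L=\Theta(\sqrt{\ln T/\ln\ln T})$, both $(c_0\ln T)^L$ and $T^{1/L}$ are $\exp O(\sqrt{\ln T\ln\ln T})$, which gives the last row. The horizon need not be known.

**Theorem 2 (Proof in Appendix C).** *Restart Algorithm 1 with horizons $1,2,4,\dots$, choosing $L$ as above for each. Then, for every $t$, the first $t$ rounds have regret at most $\sqrt{nt}\cdot t^{o(1)}$ and take time $t^{1+o(1)}$.*

## 4 Proof of Theorem 1

We first analyze one weak learner on a fixed sequence of edge forms. We treat the seeds and the maximizers in Track as exact. Appendix B shows that computing them by Lemma 1 costs only $O(1)$ in expected gain.

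The first step bounds the growth of the potential by a quadratic problem centered at the seed.

**Lemma 2.** *At level $\ell$, let $S\preceq C_\ell/2$ and $\Delta\preceq C_{\ell-1}/2$, and let $x$ be the seed of $S$. Then $C_{\ell-1}\mathbb E\|x\|^2\le\Phi(S)$, $S+\Delta\prec C_\ell$, and*
$$
\Phi(S+\Delta)-\Phi(S)\le\mathbb E\max_{u\in\mathbb R^N}\big\{u^\top\Delta u-C_{\ell-1}\|u-x\|^2\big\}.
$$

*Proof.* We have $0\prec G\preceq2$, which gives the first claim. The second holds because $C_{\ell-1}<C_\ell$.

Let $Z=G^{1/2}\Delta G^{1/2}/C_\ell$, so that $Z\preceq1/(2p)$. The resolvent of $S+\Delta$ is $G'=G^{1/2}(1-Z)^{-1}G^{1/2}$. By (1) and Bernoulli's inequality $(1-z)^p\ge1-pz$,
$$
\operatorname{tr}G'^p\le\operatorname{tr}G^p(1-Z)^{-p}\le\operatorname{tr}G^p(1-pZ)^{-1}.
$$
The vector $\xi=G^{-1/2}x$ has covariance $G^p/(2C_{\ell-1}NT)$. Hence
$$
\Phi(S+\Delta)-\Phi(S)\le2C_{\ell-1}\,\mathbb E\,\xi^\top\big[(1-pZ)^{-1}-1\big]\xi
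=2C_{\ell-1}\,\mathbb E\max_w\big\{p\,w^\top Zw-\|w-\xi\|^2\big\}.
$$
Substitute $u=G^{1/2}w$. Then $2C_{\ell-1}p\,w^\top Zw=u^\top\Delta u$ and $\|w-\xi\|^2\ge\frac12\|u-x\|^2$. ∎

The maximum in Lemma 2 is unconstrained, whereas the learner is confined to the cube. The next lemma shows that the damping closes this gap, with enough to spare to pay for its own trace.

**Lemma 3.** *Let $D\preceq C/2$ act on $\mathbb R^U$, where $|U|\le2T$ and $C\ge1$. Let $x$ be a centered Gaussian vector with $C\,\mathbb E\|x\|^2\le3T$. Define*
$$
q(u,x)=u^\top Du-C\|u-x\|^2,\qquad V(x)=\max_{u\in[-1,1]^U}q(u,x),
$$
$$
f(\Lambda)=\mathbb E\max_{u\in\mathbb R^U}\big\{q(u,x)-u^\top\Lambda u\big\}.
$$
*With probability at least $1-T^{-3}$, the output of Algorithm 3 satisfies*
$$
f(\Lambda)+c\operatorname{tr}\Lambda\le\mathbb EV(x)+1/T .
$$

*Proof.* We have $q(u,x)\le C\|x\|^2$ and $q(0,x)=-C\|x\|^2$. Thus $|f|\le3T$ on nonnegative diagonal matrices. There $f$ is convex and nonincreasing, and its inner maximum is attained at
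$$
u_\Lambda(x)=C(C-D+\Lambda)^{-1}x .
$$
This vector is Gaussian, its norm is at most $2\|x\|$, and $\partial f/\partial\Lambda_i=-\mathbb E\,u_\Lambda(x)_i^2$.

Let $h(\gamma)=\gamma\ln(\gamma/\nu)-\gamma+e\nu$, and note that $h(\gamma)\ge\gamma$ for all $\gamma\ge0$. Write $\Lambda^r$ and $\theta_r=2^r\theta_0$ for the state after $r$ iterations. We follow the quantity
$$
m_r=\min_{\Gamma\succeq0\text{ diagonal}}\Big\{f(\Lambda^r+\Gamma)+\theta_r\sum_ih(\Gamma_i)\Big\}.
$$
Fix $r$ and abbreviate $\theta=\theta_r$. Let $\Gamma$ be the minimizer, let $u^*=u_{\Lambda^r+\Gamma}$, and put $s_i=\mathbb E\,u^*(x)_i^2$. Comparing $\Gamma$ with $0$ gives $\operatorname{tr}\Gamma\le6T/\theta_0+1\le T^2$. Since $h'(0)=-\infty$, all entries of $\Gamma$ are positive, and the first-order condition gives
$$
\Gamma_i=\nu e^{s_i/\theta},\qquad\text{so that}\qquad s_i\le6\lambda\theta. \tag{4}
$$

*The initial value.* For $r=0$, (4) yields
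$$
m_0=\mathbb E\,q(u^*(x),x)+\theta_0\sum_i(e\nu-\Gamma_i).
$$
Here $s_i\le0.03/\lambda$, so $u^*(x)$ leaves the cube with probability at most $4T^{-15}$. Inside the cube $q\le V$, and everywhere $q-V\le2C\|x\|^2$. By Cauchy–Schwarz and $\mathbb E\|x\|^4\le3(\mathbb E\|x\|^2)^2$,
$$
m_0\le\mathbb EV(x)+O(T^{-3}). \tag{5}
$$

*One iteration.* The samples are fresh, so $\hat s_i=\frac1k\sum_au^*(x^a)_i^2$ is distributed as $s_i\chi_k^2/k$. By (2), (4) and the choice of $k$, with probability at least $1-T^{-5}$,
$$
\big((\hat s_i-s_i)/\theta\big)^2\le\frac1{72\lambda}\qquad\text{for all } i. \tag{6}
$$
Let $\tau_i$ denote the values at the maximizer in step 2. The tuple $(u^*(x^a))_a$ maximizes the same objective with its penalty replaced by the linear penalty with coefficients $\Gamma_i$. Compare each of the two tuples with the other in its own problem, and add the two inequalities. The quadratic terms cancel, leaving
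$$
\sum_i\big(\theta\nu e^{\tau_i/\theta}-\Gamma_i\tau_i\big)\le\sum_i\big(\theta\nu e^{\hat s_i/\theta}-\Gamma_i\hat s_i\big).
$$
Put $\rho_i=(\tau_i-s_i)/\theta$ and $\omega(\rho)=e^\rho-1-\rho$. Using (4), (6) and $\omega(\rho)\le\rho^2$ for $|\rho|\le1$, we obtain
$$
\sum_i\Gamma_i\,\omega(\rho_i)\le\sum_i\Gamma_i\,\omega\Big(\frac{\hat s_i-s_i}\theta\Big)\le\frac{\operatorname{tr}\Gamma}{72\lambda}. \tag{7}
$$
The increment $A=\Lambda^{r+1}-\Lambda^r$ satisfies $\Gamma_ie^{\rho_i+1}\le A_i\le\Gamma_ie^{\rho_i+3}$. Since $e^\rho\le2+2\omega(\rho)$, (7) implies
$$
\operatorname{tr}A\le50\operatorname{tr}\Gamma .
$$
Let $R$ be diagonal, with $R_i=\Gamma_i$ if $\rho_i<-1$ and $R_i=0$ otherwise. Then $A+R\succeq\Gamma$. Since $\omega\ge1/e$ on $(-\infty,-1]$, (7) also implies
$$
\operatorname{tr}R\le\frac{\operatorname{tr}\Gamma}{24\lambda}.
$$
Thus the part of $\Gamma$ that the algorithm missed is cheap even at the doubled price. We use $R$ as a candidate in $m_{r+1}$. By monotonicity, $f(\Lambda^{r+1}+R)\le f(\Lambda^r+\Gamma)\le m_r-\theta\operatorname{tr}\Gamma$. Also $h(R_i)\le6\lambda R_i+e\nu$. Therefore
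$$
m_{r+1}\le m_r-\frac\theta2\operatorname{tr}\Gamma+2e\theta\nu|U|\le m_r-c\operatorname{tr}A+2e\theta\nu|U|, \tag{8}
$$
where we used $c=\theta_0/100$.

*The final value.* There are $O(\lambda)$ iterations, so with probability at least $1-T^{-4}$ inequality (6) holds in all of them. The last terms in (8) sum to $O(T^{-2})$. At termination $\theta_r\ge12T\ge4\,\mathbb E\|x\|^2$, which bounds every partial derivative of $f$ in absolute value. Hence $f(\Lambda^r+\Gamma)+\theta_r\operatorname{tr}\Gamma\ge f(\Lambda^r)$ for every diagonal $\Gamma\succeq0$, and so $m_r\ge f(\Lambda^r)$. Summing (8) and applying (5) completes the proof. ∎

For a window $J$ of level $\ell$, let $V_J$ be the function $V$ of Lemma 3 with $D=D_J$, $C=C_\ell$ and $U=U_J$. Since $D_J\preceq\sum_{t\in J}Q_t$, we have $V_J\le|J|$. Let $\bar V_J$ be the expectation of $V_J$ over the seed of the parent of $J$ at the moment $J$ begins.

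**Lemma 4.** *With probability at least $1-1/T$, the following holds for all $\ell\ge1$. Every matrix $S$ kept at level $\ell$ satisfies $S\preceq C_\ell/2$, the total damping inside a window $I$ has trace at most $3L|I|/c$, and*
$$
c\sum_{J\text{ of level }\ell-1}\operatorname{tr}\Lambda_J\le\sum_{J\text{ of level }\ell-1}\bar V_J+2. \tag{9}
$$

*Proof.* We use induction in the order of the bookkeeping, starting from $Q_t\preceq C_0/2$. Let $I$ have level $\ell$ and children $J_1,J_2,\dots$, and let $S_b$ be its matrix after $b$ children. We claim that $S_b\preceq C_\ell/2$ and
$$
\Phi(S_b)+c\sum_{a\le b}\operatorname{tr}\Lambda_{J_a}\le\sum_{a\le b}\bar V_{J_a}+\frac{b+1}T\le3|I|. \tag{10}
$$
This is true for $b=0$, because $\Phi(0)=1/T$.

Suppose it holds for $b-1$. By Lemma 2 the seed satisfies $C_{\ell-1}\mathbb E\|x\|^2\le3|I|$, and by induction $D_{J_b}\preceq C_{\ell-1}/2$. So Lemma 3 applies. The matrix $\Delta=D_{J_b}-\Lambda_{J_b}$ is supported on $U_{J_b}$, so the bound of Lemma 2 for this $\Delta$ equals $f(\Lambda_{J_b})$. The two lemmas together give (10) for $b$.

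The new resolvent is positive definite, and (10) gives $\operatorname{tr}G^p\le3NT^2\le2^p$. Hence $G\preceq2$, which means $S_b\preceq C_\ell/2$. This proves the claim.

There are at most $LT$ calls to Algorithm 3, so all succeed with probability at least $1-1/T$. Summing (10) over windows and using $\Phi\ge0$ gives the remaining statements. ∎

Next we show that Track earns $V_J$ without knowing $D_J$ in advance.

**Lemma 5.** *On the event of Lemma 4, let $I$ have level $\ell$ and let $x\in[-1,1]^N$. The points played by $\mathrm{Track}(I,x)$ satisfy*
$$
\sum_{t\in I}x_t^\top Q_tx_t\ge\max_{u\in[-1,1]^N}\big\{u^\top D_Iu-C_\ell\|u-x\|^2\big\}-\frac{|I|}{2C_0}.
$$

*Proof.* For $\ell=0$ and $u$ in the cube,
$$
u^\top Q_tu-x^\top Q_tx\le2|v_t^\top(u-x)|\le\sqrt2\,\|u-x\|\le C_0\|u-x\|^2+\frac1{2C_0}.
$$
For $\ell\ge1$, let $F_b(u)=u^\top S_bu-C_\ell\|u-x\|^2$, and let $F_b^*$ be its maximum over the cube. Child $J_b$ receives the maximizer $x'$ of $F_{b-1}$. Since $S_{b-1}\preceq C_\ell/2$, strong concavity gives, for $u$ in the cube,
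$$
F_b(u)\le F_{b-1}(u)+u^\top D_{J_b}u\le F_{b-1}^*+u^\top D_{J_b}u-\frac{C_\ell}2\|u-x'\|^2. \tag{11}
$$
As $C_\ell/2\ge C_{\ell-1}$, the induction hypothesis shows that the gain in $J_b$ is at least $F_b^*-F_{b-1}^*-|J_b|/(2C_0)$. These bounds telescope, and $F_0^*=0$. ∎

Clipping a seed $x$ brings it closer to every point of the cube. Taking $u=\operatorname{clip}x$ outside $U_J$ in Lemma 5, we see that $\mathrm{Track}(J,\operatorname{clip}x)$ gains at least $V_J(x)-|J|/(2C_0)$.

Condition on a successful run of the bookkeeping. The Gaussian vectors used for play are independent of it. By (9), averaged over $\ell^*$, the expected gain is at least
$$
\frac cL\sum_J\operatorname{tr}\Lambda_J-\frac T{2C_0}-2 .
$$
On the other hand, $\sum_tQ_t=D_{[T]}+\sum_J\Lambda_J$ and $D_{[T]}\preceq C_L/2$. Every $W\in\mathcal W_N$ therefore satisfies
$$
\sum_t\langle Q_t,W\rangle\le\frac{NC_L}2+\sum_J\operatorname{tr}\Lambda_J .
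$$
Both the gain and $\sum_t\langle Q_t,W\rangle$ lie in $[-T,T]$, so the failure event costs $O(1)$. With $\gamma=c/L$, we have proved
$$
\mathbb E\sum_tx_t^\top Q_tx_t\ge\gamma\Big(\sum_t\langle Q_t,W\rangle-\frac{NC_L}2\Big)-\frac T{2C_0}-O(1). \tag{12}
$$

We turn to Algorithm 1. Fix a best comparator $W$, and let $\mathrm{Reg}_m=\sum_ty_t(W_{i_tj_t}-\sigma_t^m)$. The unit diagonal of $W$ gives $2\langle Q_t^m,W\rangle=y_t(W_{i_tj_t}-\sigma_t^{m-1})$. A flip changes the gain by $-2y_t\sigma_t^{m-1}$. Consequently,
$$
\mathrm{Reg}_{m-1}=2\sum_t\langle Q_t^m,W\rangle,\qquad
\mathbb E\,\mathrm{Reg}_m=\mathbb E\,\mathrm{Reg}_{m-1}-2\,\mathbb E\sum_t(x_t^m)^\top Q_t^mx_t^m .
$$
The forms $Q_t^m$ depend only on the fixed input and on the randomness of the first $m-1$ stages. We may condition on that randomness and apply (12), obtaining
$$
\mathbb E\,\mathrm{Reg}_m\le(1-\gamma)\,\mathbb E\,\mathrm{Reg}_{m-1}+\gamma NC_L+\frac T{C_0}+O(1).
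$$
Since $\mathrm{Reg}_0\le2T$ and $(1-\gamma)^M\le1/(2T)$,
$$
\mathcal R_T\le1+NC_L+\frac{T/C_0+O(1)}\gamma=O\big((2p)^L+L\lambda^2\big)\sqrt{nT}.
$$
As $p=O(\lambda)$ and $L\ge2$, this is the regret bound of the theorem.

It remains to count operations. The matrix of a window vanishes outside the vertices seen so far in that window. On the other vertices, a seed consists of independent Gaussians and Track leaves its center unchanged. These coordinates are generated or looked up only when needed, in time $\tilde O(1)$ each.

At each child boundary of a window $I$, we need one call to Algorithm 3, $\tilde O(1)$ seeds, and at most one maximization for Track. A seed takes $(p+1)/2$ linear solves. Altogether these are $\tilde O(1)$ instances of Lemma 1, each with $\tilde O(1)$ columns.

By Lemma 4, each instance has at most $|I|$ edge forms and damping of trace $\tilde O(|I|)$. This includes the instances inside Algorithm 3, whose damping only increases. The window thus costs $\tilde O(K|I|)$. Summing over windows, levels and the $M=\tilde O(1)$ weak learners gives $\tilde O(KT)$.

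A weak learner that exceeds its share of this budget is stopped and plays $0$. This can happen only on its failure event. The time bound therefore holds on every run, and Theorem 1 follows. ∎

## 5 Further Related Work

Hazan, Kale and Shalev-Shwartz (2012) treated max-cut together with gambling and collaborative filtering. The log-determinant approach of Christiano (2014) was developed further by Awasthi et al. (2015) and by Moridomi, Hatano and Takimoto (2018). Herbster, Pasteris and Pontil (2016) proved mistake bounds for binary matrix completion, and Foster, Rakhlin and Sridharan (2018) gave data-dependent regret bounds. These works cover broader comparator classes than ours, and all operate on a full matrix.

Hazan and Kale (2012) replaced projections by linear optimization, at the price of $T^{3/4}$ regret. That rate cannot be improved in the dimension-free linear oracle model (Sinha, 2026; Weibel et al., 2026). Allen-Zhu and Li (2017) and Carmon et al. (2019) sketch matrix multiplicative weights, but multiply by the accumulated matrix in each round. A recent preprint (arXiv:2612.21107) needs only one matrix-vector product per round for online PCA. These eigenvector methods control the trace of the iterate, whereas max-cut requires every prediction to be bounded.

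Algorithm 1 is a form of online boosting (Beygelzimer, Kale and Luo, 2015). The general agnostic booster of Brukhim et al. (2020) uses polynomially many weak learners in the inverse accuracy. Our geometric rate comes from the fact that disagreement with a cut is a square. Logarithmic approximation of quadratic forms over the cube by truncated Gaussians appears in Charikar and Wirth (2004).

Several other ingredients have known origins. Trees of lazily updated structures go back to Bentley and Saxe (1980), and were used for swap regret by Dagan et al. (2024) and Peng and Rubinstein (2024). Resolvent potentials come from spectral sparsification (Batson, Spielman and Srivastava, 2012; Allen-Zhu, Liao and Orecchia, 2015; Lee and Sun, 2015), as does the use of (1) to control their powers. Lemma 1 adapts SVRG (Johnson and Zhang, 2013), with nonconvex summands as in Garber et al. (2016) and sparse proximal steps as in Pedregosa, Leblond and Lacoste-Julien (2017).

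## 6 Conclusion

Against an oblivious adversary, online max-cut admits regret $\sqrt{nT}\cdot T^{o(1)}$ in total time $T^{1+o(1)}$, so the optimal exponents for regret and time are attained together. The result is asymptotic, and we have not optimized its constants or logarithms. We leave open whether both overheads can be polylogarithmic at once, and whether the same running time is possible for online gambling or against adaptive adversaries.

## References

- Allen-Zhu, Z. and Li, Y. (2017). Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. *ICML*.
- Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*.
- Awasthi, P., Charikar, M., Lai, K. and Risteski, A. (2015). Label optimal regret bounds for online local learning. *COLT*.
- Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
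- Bentley, J. and Saxe, J. (1980). Decomposable searching problems I. *J. Algorithms*.
- Beygelzimer, A., Kale, S. and Luo, H. (2015). Optimal and adaptive algorithms for online boosting. *ICML*.
- Brukhim, N., Chen, X., Hazan, E. and Moran, S. (2020). Online agnostic boosting via regret minimization. *NeurIPS*.
- Carmon, Y., Duchi, J., Sidford, A. and Tian, K. (2019). A rank-1 sketch for matrix multiplicative weights. *COLT*.
- Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: Extending Grothendieck's inequality. *FOCS*.
- Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.
- Dagan, Y., Daskalakis, C., Fishelson, M. and Golowich, N. (2024). From external to swap regret 2.0. *STOC*.
- Foster, D., Rakhlin, A. and Sridharan, K. (2018). Online learning: Sufficient statistics and the Burkholder method. *COLT*.
- Garber, D., Hazan, E., Jin, C., Kakade, S., Musco, C., Netrapalli, P. and Sidford, A. (2016). Faster eigenvector computation via shift-and-invert preconditioning. *ICML*.
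- Goemans, M. and Williamson, D. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*.
- Hazan, E. and Kale, S. (2012). Projection-free online learning. *ICML*.
- Hazan, E., Kale, S. and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.
- Herbster, M., Pasteris, S. and Pontil, M. (2016). Mistake bounds for binary matrix completion. *NIPS*.
- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- Lee, Y. T. and Sun, H. (2015). Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*.
- Lieb, E. and Thirring, W. (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. *Studies in Mathematical Physics*.
- Moridomi, K., Hatano, K. and Takimoto, E. (2018). Online linear optimization with the log-determinant regularizer. arXiv:1710.10002.
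- Nearly optimal online PCA with linear memory (2026). arXiv:2612.21107.
- Pedregosa, F., Leblond, R. and Lacoste-Julien, S. (2017). Breaking the nonsmooth barrier: A scalable parallel method for composite optimization. *NIPS*.
- Peng, B. and Rubinstein, A. (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.
- Sinha, M. (2026). Lower bounds for linear-oracle online learning. arXiv:2609.38375.
- Weibel, J., Gaillard, P., Koolen, W. and Taylor, A. (2026). An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.

## Appendix A: Proof of Lemma 1

Let $H=C-S\succeq C/2$ and $\|E\|_H^2=\langle E,HE\rangle$. Write $H=\sum_{b=1}^FH_b$, using

- one term $-Q_t$ for each round,
- one term $Ce_ie_i^\top$ for each vertex, and
- $\lceil\Gamma_i\rceil$ equal pieces of $\Gamma_ie_ie_i^\top$ for each vertex.

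Then $F=O(|I|+\operatorname{tr}\Gamma)$, and each term involves at most two vertices. The degree bound gives $\sum_tQ_t\preceq d/2$ and $\sum_tQ_t^2\preceq d/4$. In particular, $\Gamma\preceq H+d/2$. Since $C^2\ge d\ge1$,
$$
\sum_bH_b^2\preceq\frac d4+C^2+\Gamma\preceq H+2C^2\preceq5CH. \tag{13}
$$

Let $n_i$ be the number of terms involving $i$, and let $\eta=1/(120C)$. An epoch starts at $Y=\tilde Y$ and computes $\tilde G=H\tilde Y-B$. Each step draws $b$ uniformly and updates the rows $i$ involved in $H_b$ by
$$
Y_i\gets\operatorname{prox}_{\eta\psi/n_i}\Big(Y_i-\eta\big(H_b(Y-\tilde Y)\big)_i-\frac\eta{n_i}\tilde G_i\Big).
$$
The optimum satisfies $Y_i^*=\operatorname{prox}_{\eta\psi/n_i}\big(Y_i^*-\frac\eta{n_i}(HY^*-B)_i\big)$.

Put $E=Y-Y^*$ and $\tilde E=\tilde Y-Y^*$. Let $P_b$ be diagonal, with entry $1/n_i$ on the vertices of $H_b$ and $0$ elsewhere. Proximal maps are nonexpansive, so the next error $E'$ satisfies $\|E'\|\le\|E-\eta Z_b\|$, where
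$$
Z_b=H_bE-H_b\tilde E+P_bH\tilde E .
$$
We have $\sum_bZ_b=HE$. Cauchy–Schwarz in each row gives $\sum_b\|P_bH\tilde E\|^2\le\sum_b\|H_b\tilde E\|^2$. With (13), this yields $\sum_b\|Z_b\|^2\le15C(\|E\|_H^2+2\|\tilde E\|_H^2)$. Hence
$$
\mathbb E\|E'\|^2\le\|E\|^2-\frac\eta F\Big(\frac{15}8\|E\|_H^2-\frac14\|\tilde E\|_H^2\Big).
$$
Sum this over $480F$ steps and use $\|\tilde E\|^2\le\frac2C\|\tilde E\|_H^2$. A uniformly random iterate among the first $480F$ then has $\mathbb E\|E\|_H^2\le\frac25\|\tilde E\|_H^2$. We end the epoch at that iterate. As $C/2\preceq H\preceq\mathrm{poly}(T)$, starting from $0$ and running $O(\lambda)$ epochs gives the required accuracy.

The proximal map is the identity, a clipping, or a rescaling found by scalar bisection. A bisection error $\delta\le1$ increases $\|E'\|^2$ by at most $\delta(2+\|E'\|^2)$. For a small enough $\delta=T^{-O(1)}$, the factor $\frac25$ becomes at most $\frac12$, and an additive term $\delta\cdot\mathrm{poly}(T)$ appears. Each epoch costs $\tilde O(kF)$. ∎

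## Appendix B: Inexact Solves

Lemmas 2 and 4 concern the dampings actually computed, so numerical errors do not accumulate from one window to the next. Take the constant $a$ in Lemma 1 sufficiently large. Errors enter in three places.

*Seeds.* Couple the computed and exact seeds through the same $g$. Since $G\preceq2$ and $2^p=\mathrm{poly}(T)$, the $(p+1)/2$ solves leave a mean squared error of $T^{-a}\mathrm{poly}(T)$. The lower bound in Lemma 5 is $4C_\ell\sqrt N$-Lipschitz in the clipped center. The seeds used for play therefore lose $O(1)$ in total expected gain.

*Algorithm 3.* By strong concavity, the maximizer in step 2 is a $2$-Lipschitz function of the samples. It vanishes when they do. By Markov's inequality, with probability at least $1-T^{-5}$ the computed values $\tilde\tau_i$ are all within $\theta_0$ of the values $\tau_i$ for exact samples and an exact solve. This is all that step 3 requires. The total failure probability in Lemma 3 remains below $T^{-3}$.

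*Track.* Let $\tilde x$ be the computed maximizer, clipped to the cube. Since $C_\ell\ge4C_{\ell-1}$,
$$
\frac{C_\ell}2\|u-x'\|^2\ge C_{\ell-1}\|u-\tilde x\|^2-2C_{\ell-1}\|\tilde x-x'\|^2 .
$$
Inserting this in (11) adds an expected loss of $T^{-a}\mathrm{poly}(T)$ for each of at most $LT$ windows. The total is $O(1)$, so (12) is unchanged. ∎

## Appendix C: Proof of Theorem 2

Theorem 1 also bounds the regret on any prefix of a run. To see this, set all later labels to zero, which changes none of the earlier predictions.

The first $t$ rounds meet only the runs with horizons $2^s\le t$. A comparator that is fixed throughout does no better than the best comparators of the separate runs. Hence the regret is at most
$$
t^{o(1)}\sum_{2^s\le t}\sqrt{n2^s}=\sqrt{nt}\cdot t^{o(1)},
$$
and the time is at most $t^{o(1)}\sum_{2^s\le t}2^s=t^{1+o(1)}$. ∎
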